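# Polynomial-Time Decentralized Algorithms for Personalized Estimation from Two Samples per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with little data gain from collaboration only if they can tell which peers resemble them. Existing decentralized algorithms compare local estimates, so their guarantees begin only when those estimates are already accurate. Clustering single samples instead is computationally hard. We show that a second sample per agent removes both obstacles.

For $k$ arbitrary unknown distributions, we give a decentralized algorithm, polynomial in $k$ and the dimension, that learns from unlabeled pairs an embedding from which the class of a new sample can be read. Its risk is at most four times the total risk of the one-versus-one least-squares classifiers that know the true labels.

For mean estimation, it needs only finite variances and, for each pair of classes, one direction in which the means are of order $\sqrt k$ standard deviations apart. This threshold is optimal. The same algorithm clusters subspaces and low-noise linear regressions with class-dependent inputs, and it competes with the Bayes posterior when classes overlap.

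## 1 Introduction

In federated learning, many devices each hold a few observations and hope to profit from everyone else's. When their distributions differ, a common remedy is to divide the devices into classes and train one model per class (Ghosh et al. 2020; Sattler, Müller, and Samek 2021). This is circular: classes are usually recognized through models, and models are trained on classes. How to break the circle when every device is short of data is a central question in personalization (Even, Massoulié, and Scaman 2022).

Asadi et al. (2022) and Galante, Neglia, and Leonardi (2025) study it for online mean estimation. Two agents stop collaborating when their confidence regions become disjoint. In dimension $K$, the guarantees then require a number of samples *per agent* that grows at least linearly in $K$. Collaboration sharpens the estimates, but it does not help to find the collaborators.

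In this paper, the population learns the similarity test itself. Our algorithm, P-ColME, uses only the fact that two samples held by one agent come from the same class. We prove the following.

- **An oracle inequality for arbitrary distributions** (Theorem 1). If every *two* classes can be told apart by a simple function, then all $k$ classes can be told apart, without labels and in polynomial time. The separating functions are unknown and may differ from pair to pair.
- **Optimal separation for mean estimation** (Corollary 5, Proposition 9). Suppose each pair of means is $\Delta$ standard deviations apart in some direction, with arbitrary class-dependent covariances and heavy tails. The risk is then at most $4(k-1)/(\Delta^2+4)+\varepsilon$. For $\Delta^2\gg k$, this is within a factor of about two of what is possible with *known* distributions.
- **Optimal identification time** (Corollary 6). For balanced classes and $\Delta\ge k^{\Omega(1)}$, all agents find their exact class at polynomial cost, after a number of samples that is optimal up to a constant factor.
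- **A guarantee without separation** (Theorem 2). The excess risk over the Bayes posterior is bounded by the excess risks of the two-class problems.

To our knowledge, no earlier algorithm that is polynomial in both $k$ and $K$ works under such directional separation with a constant number of samples per agent. With one sample per agent, known lower bounds apply even to Gaussian classes.

## 2 Related Work

With one sample per agent, the problem is to cluster a mixture. For balanced classes with finite variances, Diakonikolas, Kane, Lee, and Pittas (2025) need a separation of order $\sqrt k$ times the *largest* standard deviation in any direction. Polynomial time is also possible for spherical Gaussians (Liu and Li 2022; Diakonikolas and Kane 2025; Do and Dao 2026) and for mixed regression with standard Gaussian inputs (arXiv:2612.50967).

Directional separation is much harder. General Gaussian mixtures are clustered in time $K^{\mathrm{poly}(k)}$ (Bakshi and Kothari 2020), with improvements in special cases (Anderson et al. 2024). Statistical query algorithms need complexity $K^{\Omega(k)}$ merely to distinguish certain well-separated Gaussian mixtures from one Gaussian (Diakonikolas, Kane, and Stewart 2017). Bruna et al. (2021) prove related hardness under lattice assumptions.

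Several samples from one class are known to help. Multi-view spectral methods require a full-rank condition on the class means (Chaudhuri et al. 2009; Anandkumar, Hsu, and Kakade 2012). Ritchie, Vandermeulen, and Scott (2020) prove nonparametric consistency from grouped samples. HaoChen et al. (2021) analyze the minimizer of a contrastive loss. Neither of the last two works gives a polynomial-time learner for our setting.

For mixed regression, Kong et al. (2020a) and Jain et al. (2023) use pairs to find a subspace, but also need agents with about $\sqrt k$ samples. Kong et al. (2020b) lower this requirement for isotropic Gaussian inputs. These works tolerate more noise than our Corollary 7.

Our algorithm combines known ingredients:

- The spectral step on pairs is canonical correlation analysis, as in Chaudhuri et al. (2009).
- Alternating products of features with rank reduction appears in Livni, Shalev-Shwartz, and Shamir (2013) and in Liu and Li (2022).
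- The potential argument is that of multicalibration (Hébert-Johnson et al. 2018; Gopalan et al. 2022).
- Recovering a multiclass posterior from two-class posteriors is called pairwise coupling (Hastie and Tibshirani 1998; Wu, Lin, and Weng 2004).

Our contribution is to show that the required calibration can be reached from unlabeled pairs, and that it exploits every two-class separator without finding any of them.

## 3 Model and Background

Table 1 collects the main symbols. We write $|\cdot|$ for the Euclidean norm.

| Symbol | Description |
|---|---|
| $\mathcal A,\ \mathcal G,\ r$ | Agents, connected communication graph, maximum degree |
| $D_i,\ w_i$ | Distribution and weight of class $i\in\{1,\dots,k\}$ |
| $\mathbb E_i,\ \mathbb P_i$ | Expectation and probability under $D_i$ |
| $x_a^t,\ \mathcal C_a$ | Sample of agent $a$ at time $t$, similarity class of $a$ |
| $Y,\ \pi(x)$ | Class indicator vector, posterior $\mathbb E[Y\mid x]$ |
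| $q,\ F$ | Given feature map, learned embedding |
| $\zeta$ | Time to identify all similarity classes |

*Table 1: Notation Summary*

Each agent independently belongs to class $i$ with probability $w_i>0$, and then draws i.i.d. samples from $D_i$. The number of classes $k\ge2$ is known. The weights, distributions, and memberships are not. An expectation without subscript refers to a random class, encoded by $Y\in\{0,1\}^k$, and one sample $x$ from it.

Agents communicate along a spanning tree of $\mathcal G$ and may exchange many messages between two samples. Costs count real arithmetic operations, with eigendecompositions charged polynomial time.

**1) Identifying Similarity Classes.** The agents share a feature map $q$ with values in $\mathbb R^m$. The basic choice is $q(x)=x$. For $\Lambda\ge1$, let
$$\mathcal F_\Lambda=\{v_0+\langle v,q(\cdot)\rangle:\ v_0^2+|v|^2\le\Lambda^2\}.$$
We measure in two ways how well a function separates classes $i$ and $l$:
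$$L_{il}(s)=w_i\,\mathbb E_i s^2+w_l\,\mathbb E_l(1-s)^2,$$
$$N_{il}(p)=w_l\,\mathbb P_l(|p|<1)+\sqrt{w_iw_l\,\mathbb E_i p^2}.$$
The first is the supervised least-squares risk of the two-class problem. The second is small when $p$ nearly vanishes on class $i$ but not on class $l$. The *overlap* of a pair $i<l$ is
$$\ell_{il}=\inf_{f\in\mathcal F_\Lambda}\min\{L_{il}(f),\,N_{il}(f),\,N_{li}(f)\}.$$

**2) Estimating the Mean.** When $x\in\mathbb R^K$, an agent of class $i$ wants $\mu_i=\mathbb E_ix$. The *oracle estimate* at time $t$ averages the $t|\mathcal C_a|$ samples of its class.

**Limitations of confidence-based algorithms.** Let $g$ be the smallest Euclidean distance between class means and $\sigma$ a uniform bound on the noise scale. Up to logarithms, the identification times of C-ColME and B-ColME scale as $K\sigma^2/g^2$ for sub-Gaussian data. Under a fourth-moment bound, they scale as $K^2\sigma^4/g^4$ times the number of links tested (Galante, Neglia, and Leonardi 2025, Theorem 1 and Appendix C). Noise in irrelevant directions thus delays identification, and adding agents never shortens it.

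## 4 Learning from Pairs over a Graph $\mathcal G$

Our only assumption on the distributions fixes a scale.

**Assumption 1.** $\mathbb E|q(x)|^2\le1$.

Given $\varepsilon,\delta\in(0,1)$, define bounded features
$$\bar q=\frac{\sqrt\varepsilon}{3k}\,(1,q)\,\mathbf 1\{|q|^2\le 8k^2/\varepsilon\},\qquad \psi=(1,\ \bar q\otimes\bar q),$$
so that $|\bar q|\le1$ and $|\psi|^2\le2$. Set
$$\theta=\frac{\varepsilon^3}{2304\,k^6\Lambda^2},\qquad \eta=\frac{\theta^2}{40k^2},\qquad J=\Big\lceil\frac{8k}{\theta^2}\Big\rceil,\qquad n=\Big\lceil\frac{2^{21}k^2}{\eta^{8}}\ln\frac{2J}\delta\Big\rceil .$$
We have not optimized the exponents.

In each round, P-ColME multiplies the current embedding by $\psi$. It then keeps the $k$ combinations that are most correlated across an agent's two samples.

> **Algorithm 1: P-ColME**
>
> **Input:** disjoint groups $\mathcal A_1,\dots,\mathcal A_J$ of $n$ agents, fixed in advance.
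>
> **Output:** an embedding $F=F_J$ with values in $\mathbb R^k$, known to all agents.
>
> Set $F_0=0$. For $j=1,\dots,J$:
>
> 1. Let $\Phi=(1,F_{j-1})\otimes\psi$.
> 2. Sum along the tree to obtain
> $$\hat C=\frac1n\sum_{a\in\mathcal A_j}\Phi(x_a^1)\Phi(x_a^1)^\top,$$
> $$\hat H=\frac1{2n}\sum_{a\in\mathcal A_j}\big(\Phi(x_a^1)\Phi(x_a^2)^\top+\Phi(x_a^2)\Phi(x_a^1)^\top\big).$$
> 3. Let $S=(\hat C+\frac\eta2I)^{-1/2}$. Let the columns of $U$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $S\hat HS$. Broadcast $U^\top S$.
> 4. Let $F^\circ=U^\top S\Phi$ and $F_j=F^\circ\,\mathbf 1\{|F^\circ|\le4\sqrt k/\eta\}$.

The per-agent time and memory are $r\cdot\mathrm{poly}(k,m,\Lambda,1/\varepsilon)$, independently of $|\mathcal A|$. The number of agents needed, $Jn=\mathrm{poly}(k,\Lambda,1/\varepsilon)\ln(2/\delta)$, does not depend on $m$.

**Theorem 1.** [Proof in Appendix A] *Under Assumption 1, if $|\mathcal A|\ge Jn$, then with probability at least $1-\delta$ the output $F$ and the matrix $W=\mathbb E[YF^\top]$ satisfy*
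$$\mathbb E\,|Y-WF(x)|^2\ \le\ 4\sum_{i<l}\ell_{il}+\varepsilon. \tag{1}$$

We call the left side the *risk* of $F$. The agents do not know $W$, and the estimators below do not need it.

No fixed linear embedding could satisfy (1). With equal weights, every affine function of $x\in\mathbb R^K$ has risk at least $1-(K+1)/k$, however well separated the classes are. The algorithm builds the necessary nonlinearity from the data.

The proof rests on one identity. Write $\gamma=WF$. When the rounds stop making progress, $Y_i-\gamma_i$ is nearly orthogonal to $\gamma_l\,s$ for every $l$ and every $s\in\mathcal F_\Lambda$. Hence
$$\mathbb E[Y_l\gamma_is]\approx\mathbb E[\gamma_l\gamma_is]\approx\mathbb E[Y_i\gamma_ls].$$
Suppose $s\approx0$ on class $i$ and $s\approx1$ on class $l$. Then the left side is the confusion between the two classes, and the right side is nearly zero.

The same run also handles overlapping classes. Define the two-class excess risk
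$$\mathcal E_{il}=\inf\{L_{il}(s): s\in\mathcal F_\Lambda,\ 0\le s\le1\text{ a.s.}\}-\inf_{s\text{ measurable}}L_{il}(s).$$

**Theorem 2.** [Proof in Appendix B] *On the event of Theorem 1,*
$$\mathbb E\,|\pi(x)-WF(x)|^2\ \le\ 4k\sum_{i<l}\mathcal E_{il}+\varepsilon. \tag{2}$$

### 4.1 Averaging-based Estimator

One more average turns the embedding into a personalized estimate. A fresh group of $n$ agents computes $\hat M=\frac1n\sum_ax_a^2F(x_a^1)^\top$. An agent holding a sample $x$ outputs $\hat MF(x)$.

**Corollary 3.** [Proof in Appendix C] *Suppose $\mathbb E_i|x|^2\le1$ for all $i$. Let $\bar{\mathcal E}$ be the smaller of the right sides of (1) and (2). Conditionally on a successful run, an agent outside all the groups has*
$$\mathbb E\,\Big|\hat MF(x)-\sum_i\pi_i(x)\mu_i\Big|^2\le2k\,(\bar{\mathcal E}+1/n).$$

The benchmark $\sum_i\pi_i(x)\mu_i$ is the Bayes estimate of an agent that observes $x$ and knows all weights and distributions.

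### 4.2 Message-passing Estimator

Say that two samples *match* if their embeddings are nonzero and form an angle below $45^\circ$. At time $t\ge3$, two agents *match* if their samples match in a strict majority of the slots $3,\dots,t$.

**Theorem 4.** [Proof in Appendix C] *Let $\bar R$ be any upper bound on the right side of (1), and condition on a successful run.*

*(i) There is a set of (class, sample) pairs, of probability at least $1-28\bar R\,w_{\max}/w_{\min}$, within which two samples match exactly when they have the same class.*

*(ii) Suppose $\alpha=144\bar R/w_{\min}<1$. With probability at least $1-\delta$, at time*
$$\zeta=2+\Big\lceil\frac{2\ln(|\mathcal A|^2/\delta)}{\ln(1/\alpha)}\Big\rceil$$
*every two agents match exactly when they have the same class.*

On the event in (ii), every agent obtains the oracle estimate at every time $t\ge\zeta$. Each node sends its parent one record per class present in its subtree. A record holds the embeddings of one representative, a sum of local means, and a count. Matching records are merged, and the root broadcasts the at most $k$ totals.

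Agents relay records of other classes, so the speedup is the full $|\mathcal C_a|$ on any connected graph. Sums of gradients can be carried in the same way.

### 4.3 Choice of the Features and other Parameters

Throughout this section, $x\in\mathbb R^K$, $\mathbb E_i|x|^2\le1$ for every $i$, and $B\ge1$. "Cost" bounds both the per-agent work divided by $r$ and the number of agents needed divided by $\ln(2/\delta)$, for Algorithm 1. All proofs are in Appendix D.

Call the classes *$\Delta$-separated* if for every $i\ne l$ there is a unit vector $v$ with
$$\langle v,\mu_l-\mu_i\rangle\ \ge\ \max\Big\{\Delta\sqrt{\mathrm{Var}_i\langle v,x\rangle},\ \Delta\sqrt{\mathrm{Var}_l\langle v,x\rangle},\ 1/B\Big\}. \tag{3}$$
The scale $B$ affects only the cost. Let $u=(1+\Delta^2/4)^{-1}$.

**Corollary 5.** *Suppose the classes are $\Delta$-separated.*

*(a) With two samples per agent and cost $\mathrm{poly}(k,K,B,1/\varepsilon)$, the risk is at most*
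$$\frac{4(k-1)}{\Delta^2+4}+\varepsilon .$$

*(b) If each block of $t$ samples is treated as one sample, the risk is at most $4ku^{t/2}+\varepsilon$, at cost $(2KB)^{O(t)}\mathrm{poly}(k/\varepsilon)$.*

*(c) Let $j\ge1$ be an integer and $\Delta\ge1$. Suppose $\mathbb E_i|x|^{4j-2}\le1$, and that (3) holds with centered $L^{4j-2}$ norms in place of standard deviations. Then two samples per agent give risk at most $8k(8/\Delta)^{2j}+\varepsilon$, at cost $(2KB)^{O(j)}\mathrm{poly}(k/\varepsilon)$.*

By (a) and Theorem 4(i), for balanced classes and $\Delta\ge C\sqrt k$, one sample identifies the class of 99% of the agents. By (c), any fixed power of $k$ suffices under light tails.

**Corollary 6.** *Suppose the classes are $\Delta$-separated, $w_{\min}$ is a known lower bound on the weights, and $t_0=\lceil4\ln(720k/w_{\min})/\ln(1/u)\rceil$. With probability at least $1-2\delta$, all agents identify their exact class by time*
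$$3t_0+\frac{8\ln(|\mathcal A|^2/\delta)}{\ln(1+\Delta^2/4)},$$
*at cost $(2KB)^{O(t_0)}\mathrm{poly}(1+\Delta,\,k/w_{\min})$. The cost is polynomial whenever $\Delta\ge(k/w_{\min})^{\Omega(1)}$.*

The classes need not differ in their means.

**Corollary 7.** *Let $0<\sigma\le1$. Suppose each pair of classes can be ordered as $(i,l)$ so that some affine function $p$, with coefficient vector of norm at most one, satisfies*
$$\mathbb E_ip^2\le\sigma^2\quad\text{and}\quad\mathbb P_l(|p|<h)\le Bh\ \text{ for all }h>0.$$
*Then two samples per agent give risk at most $6k\sqrt{\sigma B}+\varepsilon$, at cost $\mathrm{poly}(k,K,B,1/\sigma,1/\varepsilon)$.*

This covers distributions near $k$ affine subspaces. It also covers mixed linear regression with unknown, class-dependent, heavy-tailed inputs: take $p$ to be the normalized residual of model $i$. In the noiseless case, one may use $\sigma=\varepsilon^2/(k^2B)$.

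Finally, Theorem 2 applies to exponential families with an unknown base measure, although not at polynomial cost.

**Corollary 8.** *Let $D_i$ have density proportional to $e^{\langle\vartheta_i,x\rangle}$ with respect to a common measure on the unit ball. Suppose $|\vartheta_i|\le B$ and $|\langle\vartheta_i-\vartheta_l,x\rangle|\le b$ on the support, with $b\ge1$. Then two samples per agent give $\mathbb E|\pi-WF|^2\le\varepsilon$, at cost $(2KB)^{O(b\ln(bk/\varepsilon))}$.*

## 5 Algorithms' Comparison

The following bounds hold even with known distributions and unlimited computation.

**Proposition 9.** [Proof in Appendix D] *For all $k\ge2$ and $\Delta>0$, there is a $\Delta$-separated instance with equal weights, $K=k$, and $B=\sqrt k/(1-u)$, on which:*

*(i) every predictor of $Y$ from $t$ samples has risk at least $\frac12\big(1-(1-u^t)^{k-1}\big)$;*

*(ii) every algorithm finds the true partition at time $t$ with probability at most $k!\,e^{-|\mathcal A|u^t/2}$.*

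For $t=1$ and $\Delta^2\gg k$, part (i) is $(2-o(1))(k-1)/(\Delta^2+4)$. So the threshold $\sqrt k$ is optimal, and the constant $4$ in Theorem 1 cannot be lowered below $2$. Part (ii) shows that the time in Corollary 6 is optimal up to a constant factor, for constant $\delta<1/4$ and $|\mathcal A|\ge(k/w_{\min})^3$.

| Algorithm | Noise | Identification time |
|---|---|---|
| C-ColME, B-ColME | sub-Gaussian | $\frac{K\sigma^2}{g^2}\log\frac{r\lvert\mathcal{CC}_a\rvert}{\delta}$ |
| C-ColME, B-ColME | fourth moment | $\frac{K^2\sigma^4}{g^4}\cdot\frac{r\lvert\mathcal{CC}_a\rvert}{\delta}$ |
| P-ColME, all but an $O(k/\Delta^2)$ fraction | variance | $2$ to train, $1$ to match |
| P-ColME, all agents | variance | $1+\frac{\log(\lvert\mathcal A\rvert/\delta)}{\log(1+\Delta^2/4)}$ |
| Lower bound, all agents | variance | $1+\frac{\log\lvert\mathcal A\rvert}{\log(1+\Delta^2/4)}$ |

*Table 2: Samples per agent, in order of magnitude, for balanced classes. The first two rows omit further logarithms, and $\mathcal{CC}_a$ is the connected component of $a$ within its class.*

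The identification time of P-ColME depends neither on the dimension nor on the noise outside the separating directions. This has a price. P-ColME needs a large population, many communication rounds, and a common distribution within each class. C-ColME and B-ColME are far cheaper per agent and need only a common mean.

## 6 Conclusions

Two unlabeled samples per agent suffice to match, within a factor of four and in polynomial time, the total risk of supervised one-versus-one least squares. For mean estimation with finite variances, this reaches the optimal directional separation.

Several questions remain open. Our exponents are too large to be practical, and we report no experiments. For constant $\Delta$ and growing $k$, the optimal identification time is reached only at quasi-polynomial cost. Finally, we do not know whether Theorem 1 holds with the logistic or hinge loss in place of least squares.

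## Appendix A - Proof of Theorem 1

The proof has three steps.

- One unlabeled round does almost as well as regressing every $Y_i$ on $\Phi$ with labels (Lemma 10).
- A potential therefore decreases until the embedding is stationary (Lemma 11).
- A stationary embedding has small risk (Lemma 12).

Call $F$ *admissible* if $|F|\le4\sqrt k/\eta$ and $\mathbb E[FF^\top]\preceq I$. By Cauchy–Schwarz, the second condition gives, for every square-integrable random variable $h$,
$$|\mathbb E[hF]|^2\le\mathbb Eh^2. \tag{4}$$
For admissible $F$, define
$$\beta_i=\mathbb E[Y_iF],\qquad\gamma_i=\langle\beta_i,F\rangle,\qquad R(F)=1-\sum_i|\beta_i|^2 .$$
By (4), $|\beta_i|^2\le w_i$, so $R(F)\in[0,1]$. Since $\mathbb E[Y_i\gamma_i]=|\beta_i|^2\ge\mathbb E\gamma_i^2$,
$$\mathbb E|Y-WF|^2=\sum_i\mathbb E(Y_i-\gamma_i)^2\le R(F). \tag{5}$$
It therefore suffices to bound $R(F_J)$.

**Lemma 10 (One round).** *Let a round start from an admissible $F$. With probability at least $1-\delta/J$, its output $F^+$ is admissible and, for every $i$ and every $h=\langle c,\Phi\rangle$,*
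$$|\beta_i^+|^2\ \ge\ 2\,\mathbb E[Y_ih]-\mathbb Eh^2-\eta\,(1+|c|^2). \tag{6}$$

*Proof.* Let $C=\mathbb E[\Phi\Phi^\top]$ and $m_i=\mathbb E[Y_i\Phi]$. The round uses fresh agents, whose two samples are independent given their class. Hence $\mathbb E\hat C=C$ and
$$\mathbb E\hat H=H:=\sum_im_im_i^\top/w_i .$$
The matrix $H$ has rank at most $k$, and $H\succeq m_im_i^\top$ for each $i$.

*Concentration.* Each agent contributes a matrix of Frobenius norm at most $A=64k/\eta^2$. So each of $\hat C$ and $\hat H$ has expected Frobenius error at most $A/\sqrt n$. By McDiarmid's inequality, with probability at least $1-\delta/J$ both errors are at most
$$\frac A{\sqrt n}\Big(1+\sqrt{2\ln(2J/\delta)}\Big)\le A\sqrt{\frac{8\ln(2J/\delta)}n}\le\frac{\eta^2}8 .$$
Since $\|S\|^2\le2/\eta$, on this event
$$C\preceq S^{-2}\preceq C+\eta I,\qquad\|S(\hat H-H)S\|\le\eta/4 .$$

*Whitening.* Expanding $|Sm_i-S^{-1}c|^2\ge0$ gives
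$$|Sm_i|^2\ge2\langle c,m_i\rangle-c^\top S^{-2}c\ge2\,\mathbb E[Y_ih]-\mathbb Eh^2-\eta|c|^2 .$$

*Rank reduction.* By Weyl's inequality, the $(k+1)$-th largest eigenvalue of $S\hat HS$ is at most $\eta/4$. So every unit vector $v$ orthogonal to the columns of $U$ satisfies
$$\langle v,Sm_i\rangle^2\le v^\top SHSv\le\eta/2.$$
Thus $\beta_i^\circ:=\mathbb E[Y_iF^\circ]=U^\top Sm_i$ has $|\beta_i^\circ|^2\ge|Sm_i|^2-\eta/2$.

*Clipping.* We have $\mathbb E[F^\circ F^{\circ\top}]=U^\top SCSU\preceq I$, so $F^+$ is admissible. By Markov's inequality, clipping occurs with probability at most $\eta^2/16$. Applying (4) to $F^\circ$ gives $|\beta_i^\circ|\le1$ and $|\beta_i^\circ-\beta_i^+|\le\eta/4$. Hence $|\beta_i^+|^2\ge|\beta_i^\circ|^2-\eta/2$.

The last three steps together give (6). ∎

A run is *successful* if Lemma 10 holds in every round. This has probability at least $1-\delta$.

Call an admissible $F$ *stationary* if, with $\Phi=(1,F)\otimes\psi$,
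$$\big|\mathbb E[(Y_i-\gamma_i)\langle c,\Phi\rangle]\big|\le\theta|c|\qquad\text{for all }i\text{ and }c. \tag{7}$$

**Lemma 11 (Progress).** *In a successful run, either $R(F_J)=0$ or $R(F_J)\le R(F)+\theta$ for some stationary $F$.*

*Proof.* Consider a round from $F$ to $F^+$. The function $\gamma_i$ is linear in $\Phi$, with coefficient norm at most one. Taking $h=\gamma_i$ in (6) gives $|\beta_i^+|^2\ge|\beta_i|^2-2\eta$. So in every round
$$R(F^+)\le R(F)+2k\eta\le R(F)+\theta.$$

Suppose $F$ is not stationary. Then there are $i$ and $f=\langle c,\Phi\rangle$ with $|c|=1$ and $\mathbb E[(Y_i-\gamma_i)f]>\theta$. Also $\mathbb Ef^2\le\mathbb E|\Phi|^2\le4k$. Apply (6) to $h=\gamma_i+\theta f/(4k)$, whose coefficient norm is at most two:
$$|\beta_i^+|^2\ge|\beta_i|^2+\frac{\theta^2}{2k}-\frac{\theta^2}{4k}-5\eta .$$
Summing over the classes,
$$R(F^+)\le R(F)-\frac{\theta^2}{4k}+5k\eta=R(F)-\frac{\theta^2}{8k}.$$

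If none of $F_0,\dots,F_{J-1}$ is stationary, it follows that $R(F_J)\le0$. Otherwise take the last stationary one. The next round raises $R$ by at most $\theta$, and all later rounds lower it. ∎

We record the effect of truncating the features. Let $T=\{|q|^2\le8k^2/\varepsilon\}$, write $\bar f=f\mathbf 1_T$, and put $\Gamma=9k^2\Lambda^2/\varepsilon$. For $f,f'\in\mathcal F_\Lambda$, the product $\bar f\bar f'$ is linear in $\psi$, with coefficient norm at most $\Gamma$. Since $1\in\mathcal F_\Lambda$, a stationary $F$ satisfies, for all $i$ and $l$,
$$\big|\mathbb E[(Y_i-\gamma_i)\gamma_l\bar f]\big|,\ \ \big|\mathbb E[(Y_i-\gamma_i)\gamma_l\bar f^2]\big|\ \le\ \theta\Gamma=\Big(\frac{\varepsilon}{16k^2}\Big)^2. \tag{8}$$
Let $\tau_{il}=\mathbb E[(Y_i+Y_l)\mathbf 1_{T^c}]$. By Assumption 1 and Markov's inequality,
$$\sum_{i<l}\tau_{il}\le k\,\mathbb P(T^c)\le\frac\varepsilon{8k}. \tag{9}$$

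**Lemma 12 (Stationary embeddings).** *If $F$ is stationary, then $R(F)\le4\sum_{i<l}\ell_{il}+\varepsilon/2+2k\theta$.*

*Proof.* Write $R=R(F)$ and define the symmetric quantities
$$G_{il}=\langle\beta_i,\beta_l\rangle=\mathbb E[Y_l\gamma_i],\qquad X_{il}=\mathbb E[Y_l\gamma_i^2]+\mathbb E[Y_i\gamma_l^2].$$
Testing (7) with the constant function gives $\sum_{i,l}G_{il}=\sum_i\mathbb E\gamma_i\ge1-k\theta$. Also, $Y_l=1$ forces $Y_i=0$ for $i\ne l$. Together with (5), these facts give
$$R\le2\sum_{i<l}G_{il}+k\theta,\qquad\sum_{i<l}X_{il}\le R. \tag{10}$$
We now bound each $G_{il}$ in two ways, using $ab\le a^2/4+b^2$.

*Least-squares separators.* Let $s\in\mathcal F_\Lambda$. By (8), both $\mathbb E[Y_l\gamma_i\bar s]$ and $\mathbb E[Y_i\gamma_l\bar s]$ lie within $\theta\Gamma$ of $\mathbb E[\gamma_i\gamma_l\bar s]$. Hence
$$\begin{aligned}G_{il}&\le\mathbb E[Y_l\gamma_i(1-\bar s)]+\mathbb E[Y_i\gamma_l\bar s]+2\theta\Gamma\\&\le\tfrac14X_{il}+L_{il}(\bar s)+2\theta\Gamma\\&\le\tfrac14X_{il}+L_{il}(s)+\tau_{il}+2\theta\Gamma .\end{aligned}$$

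*Vanishing separators.* Let $p\in\mathcal F_\Lambda$. By (8),
$$\mathbb E[\gamma_i^2\bar p^2]\le\mathbb E[Y_i\gamma_i\bar p^2]+\theta\Gamma\le\tfrac12\mathbb E[\gamma_i^2\bar p^2]+\tfrac12w_i\mathbb E_ip^2+\theta\Gamma .$$
So $\mathbb E[\gamma_i^2\bar p^2]\le w_i\mathbb E_ip^2+2\theta\Gamma$. By Cauchy–Schwarz,
$$\begin{aligned}G_{il}&\le\mathbb E\big[Y_l|\gamma_i|\mathbf 1\{|\bar p|<1\}\big]+\mathbb E\big[Y_l|\gamma_i\bar p|\big]\\&\le\tfrac14X_{il}+w_l\mathbb P_l(|\bar p|<1)+\sqrt{w_l\,\mathbb E[\gamma_i^2\bar p^2]}\\&\le\tfrac14X_{il}+N_{il}(p)+\tau_{il}+\sqrt{2\theta\Gamma}.\end{aligned}$$
The same bound holds with $i$ and $l$ exchanged.

Taking the best separator for each pair,
$$G_{il}\le\tfrac14X_{il}+\ell_{il}+\tau_{il}+\frac{\varepsilon}{8k^2}.$$
Summing, and using (9) and (10),
$$R\le\frac R2+2\sum_{i<l}\ell_{il}+\frac\varepsilon4+k\theta .$$
Rearranging proves the lemma. ∎

Since $(2k+1)\theta\le\varepsilon/2$, Lemmas 11 and 12 give
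$$R(F_J)\le4\sum_{i<l}\ell_{il}+\varepsilon. \tag{11}$$
With (5), this proves Theorem 1. ∎

## Appendix B - Proof of Theorem 2

Let $F$ be stationary. Put $e=\pi-\gamma$ and $\mathcal E=\mathbb E|e|^2$. Conditioning on $x$ shows that (7) and (8) hold with $e_i$ in place of $Y_i-\gamma_i$.

The sum $\sum_ie_i=1-\langle\mathbb EF,F\rangle$ is linear in $\Phi$, with coefficient norm at most $\sqrt2$. By (7),
$$\mathbb E\Big(\sum_ie_i\Big)^2\le2k\theta. \tag{12}$$

Fix $i<l$ and let $s^*=\pi_l/(\pi_i+\pi_l)$, with $0/0=0$. This function minimizes $L_{il}$, and
$$L_{il}(s)-L_{il}(s^*)=\mathbb E[(\pi_i+\pi_l)(s-s^*)^2].$$
Choose $s$ attaining $\mathcal E_{il}$, which exists by compactness of the coefficient set. Then $\bar s\in[0,1]$ and
$$\mathbb E[(\pi_i+\pi_l)(\bar s-s^*)^2]\le\mathcal E_{il}+\tau_{il}.$$

Consider the test function
$$h=\gamma_i\bar s-\gamma_l(1-\bar s)=(\pi_i+\pi_l)(\bar s-s^*)-\big(e_i\bar s-e_l(1-\bar s)\big).$$
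Its coefficient norm is at most $3\Gamma$, so $\mathbb E[(e_i-e_l)h]\ge-6\theta\Gamma$. Moreover, pointwise,
$$(e_i-e_l)\big(e_i\bar s-e_l(1-\bar s)\big)=e_i^2\bar s+e_l^2(1-\bar s)-e_ie_l\ \ge\ -e_ie_l .$$
Therefore
$$\begin{aligned}-\mathbb E[e_ie_l]&\le\mathbb E[(e_i-e_l)(\pi_i+\pi_l)(\bar s-s^*)]+6\theta\Gamma\\&\le\frac1{4k}\mathbb E(e_i-e_l)^2+k(\mathcal E_{il}+\tau_{il})+6\theta\Gamma .\end{aligned}$$

Now sum over $i<l$. By (12), the left sides sum to at least $\mathcal E/2-k\theta$. On the right, $\sum_{i<l}(e_i-e_l)^2\le k|e|^2$. Using (9), we obtain
$$\mathcal E\le4k\sum_{i<l}\mathcal E_{il}+\frac\varepsilon2+16k^2\theta\Gamma .$$

It remains to pass to the last iterate. Let $R^*=\mathbb E|Y-\pi|^2$. For stationary $F$,
$$R(F)-R^*=\mathcal E+\sum_i\mathbb E[e_i\gamma_i]\le\mathcal E+k\theta.$$
For $F_J$, (5) and Pythagoras' identity give $\mathbb E|\pi-WF_J|^2\le R(F_J)-R^*$. Lemma 11 now yields (2), because $16k^2\theta\Gamma+(k+1)\theta\le\varepsilon/2$. ∎

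## Appendix C - Proofs for the Estimators

**Proof of Corollary 3.** The mean of $\hat M$ is $M=\sum_i\mu_i\beta_i^\top$, so $MF=\sum_i\gamma_i\mu_i$. Since $|\mu_i|\le1$,
$$\mathbb E\Big|\sum_i(\gamma_i-\pi_i)\mu_i\Big|^2\le k\,\mathbb E|\pi-\gamma|^2\le k\bar{\mathcal E}.$$
By admissibility and independence,
$$\mathbb E|(\hat M-M)F|^2\le\mathbb E\|\hat M-M\|_{\mathrm F}^2\le\frac1n\sum_iw_i\,\mathbb E_i|x|^2\,\mathbb E_i|F|^2\le\frac kn .$$
Combine the two bounds with $|a+b|^2\le2|a|^2+2|b|^2$. ∎

**Proof of Theorem 4.** Let $b_i=\mathbb E_iF=\beta_i/w_i$ and $R_i=w_i-|\beta_i|^2\ge0$. By (11), $\sum_iR_i\le\bar R$. Since $\mathbb E|F|^2\le k$,
$$\sum_iw_i\,\mathbb E_i|F-b_i|^2\le k-\sum_i\frac{|\beta_i|^2}{w_i}=\sum_i\frac{R_i}{w_i}\le\frac{\bar R}{w_{\min}}. \tag{13}$$

Let $Q$ be the Gram matrix of the vectors $\beta_i/\sqrt{w_i}$. Applying (4) to linear combinations of the orthonormal variables $Y_i/\sqrt{w_i}$ gives $Q\preceq I$. So $I-Q$ is positive semidefinite with diagonal entries $R_i/w_i$. For $i\ne l$, this implies
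$$|Q_{il}|\le\sqrt{R_iR_l/(w_iw_l)}.$$

Call class $i$ *good* if $R_i\le w_i/10$. The other classes have total weight at most $10\bar R$. For distinct good classes, the cosine between $b_i$ and $b_l$ is at most $1/9$, so their angle exceeds $83^\circ$.

Call a sample of class $i$ *typical* if $i$ is good and $|F-b_i|\le|b_i|/4$. Its embedding is then within $15^\circ$ of $b_i$. Two typical samples form an angle below $30^\circ$ if they share a class, and above $53^\circ$ otherwise. So the test is correct on typical samples.

A good class has $|b_i|^2\ge0.9/w_i$. By Markov's inequality,
$$\mathbb P_i(\text{not typical})\le18\,w_i\,\mathbb E_i|F-b_i|^2 .$$
By (13), these probabilities sum over the good classes to at most $18\bar R/w_{\min}$. A random sample is therefore atypical with probability at most $10\bar R+18\bar Rw_{\max}/w_{\min}$. This proves (i).

In (ii), every class is good. Condition on all memberships and on the first two slots. For two fixed agents, each later slot gives a wrong answer independently, with probability at most $36\bar R/w_{\min}=\alpha/4$. At least half of the $\zeta-2$ slots are wrong with probability at most
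$$2^{\zeta-2}(\alpha/4)^{(\zeta-2)/2}=\alpha^{(\zeta-2)/2}\le\delta/|\mathcal A|^2.$$
A union bound over pairs of agents proves (ii). ∎

## Appendix D - Proofs of the Results in Sections 4.3 and 5

We repeatedly use $\sum_{i<l}(w_i+w_l)=k-1$.

**Proof of Corollary 5.** Fix a pair, take $v$ from (3), and let $g=\langle v,\mu_l-\mu_i\rangle$ and $\lambda=\sqrt{1-u}$. Define
$$f(x)=\frac{2\lambda}g\Big\langle v,\ x-\frac{\mu_i+\mu_l}2\Big\rangle .$$
Then $\mathbb E_if=-\lambda$ and $\mathbb E_lf=\lambda$. Under both classes, the variance of $f$ is at most $4\lambda^2/\Delta^2=u$, so its second moment is at most one. Its coefficient norm is at most $3B$.

(a) Take $q(x)=x$, $\Lambda=2B$, and $s=(1+\lambda f)/2$. Both $\mathbb E_is^2$ and $\mathbb E_l(1-s)^2$ are at most $(1-\lambda^2)/4=u/4$. Theorem 1 gives risk at most $(k-1)u+\varepsilon$.

(b) Take $q=\bigotimes_{j\le t}\big((1,x^j)/\sqrt2\big)$. Let $P$ be the multilinear polynomial equal to $\mathbf 1\{\sum_j\xi_j>0\}$ on $\{-1,1\}^t$, and let $s=P(f(x^1),\dots,f(x^t))$. The coefficients of $P$ have absolute sum at most $2^{t/2}$, so $\Lambda=(6B)^t$ suffices.

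Expand $P$ around the means of its independent arguments. This shows that $\mathbb E_is^2$ depends only on their means and variances, and is nondecreasing in the variances. It is therefore at most its value for independent signs of mean $-\lambda$, whose variance is $u$. By Chernoff's bound, that value is
$$\mathbb P\Big(\sum_j\xi_j>0\Big)\le(1-\lambda^2)^{t/2}=u^{t/2}.$$
Likewise $\mathbb E_l(1-s)^2\le u^{t/2}$. Apply Theorem 1.

(c) Take $q=2^{-j}(1,x)^{\otimes(2j-1)}$, $y=\langle v,x-\mu_i\rangle/g$, and $s=P(y)$, where now
$$P(y)=\sum_{h=j}^{2j-1}\binom{2j-1}hy^h(1-y)^{2j-1-h}.$$
We have $1-P(y)=P(1-y)$ and $|P(y)|\le4^j|y|^j(1+|y|)^{j-1}$. Hence
$$\mathbb E_is^2\le64^j\,\mathbb E_i\big(|y|^{2j}+|y|^{4j-2}\big)\le2(8/\Delta)^{2j}.$$
The same bound holds for $\mathbb E_l(1-s)^2$. Apply Theorem 1 with $\Lambda=(2B)^{O(j)}$. ∎

**Proof of Corollary 6.** Use Corollary 5(b) with $t=t_0$ and $\varepsilon=ku^{t_0/2}$. By the choice of $t_0$, we have $\varepsilon<1$ and $1/\varepsilon\le u^{-1/2}(720k/w_{\min})^2$. We may take $\bar R=5ku^{t_0/2}$, which gives $\alpha\le u^{t_0/4}$. Theorem 4(ii) then requires at most
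$$3+\frac{8\ln(|\mathcal A|^2/\delta)}{t_0\ln(1/u)}$$
blocks of $t_0$ samples. ∎

**Proof of Corollary 7.** Take $q(x)=x$ and $\Lambda=\sqrt{B/\sigma}$. Then
$$N_{il}(\Lambda p)\le(w_l+\sqrt{w_iw_l})\sqrt{\sigma B}\le\tfrac32(w_i+w_l)\sqrt{\sigma B}.$$
Apply Theorem 1. ∎

**Proof of Corollary 8.** The two-class posterior is $s^*=1/(1+e^{-by-c})$, where $y=\langle\vartheta_l-\vartheta_i,x\rangle/b\in[-1,1]$ and $c$ is a real constant. As a function of $y$, it is analytic and bounded by one on the strip $|\mathrm{Im}\,y|\le\pi/(2b)$. Its Chebyshev truncation of degree $j$ therefore has uniform error $O(be^{-\Omega(j/b)})$ on $[-1,1]$.

An affine correction of the same order puts the values of this polynomial in $[0,1]$. Its coefficients are then $2^{O(j)}$. For some $j=O(b\ln(bk/\varepsilon))$, the squared error is at most $\varepsilon/(8k^2)$. Apply Theorem 2 with accuracy $\varepsilon/2$, $q=((1,x)/\sqrt2)^{\otimes j}$, and $\Lambda=(2B)^{O(j)}$. ∎

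**Proof of Proposition 9.** In class $i$, let $x=z/\sqrt k$, where $z_i=1$ and the other coordinates of $z\in\{0,1\}^k$ are independent Bernoulli variables of mean $u$.

Under classes $i$ and $l$, the difference $z_l-z_i$ has means $-(1-u)$ and $1-u$, and variance $u(1-u)$. The squared ratio of gap to standard deviation is $4(1-u)/u=\Delta^2$. Along the corresponding unit vector, the gap is $(1-u)\sqrt{2/k}\ge1/B$. So (3) holds.

Given $t$ samples, the posterior is uniform over the coordinates that equal one in all of them. There are at least two such coordinates with probability $1-(1-u^t)^{k-1}$. In that case the conditional risk is at least $1/2$. This proves (i).

It also shows that the best guess of one agent's class fails with probability at least $u^t/2$. Agents are independent, so all labels are guessed correctly with probability at most $e^{-|\mathcal A|u^t/2}$. A correct partition, labeled at random, gives all labels correctly with probability at least $1/k!$. This proves (ii). ∎
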